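# Sharp Thresholds for the Convergence Rate of Approximate Geoffrion Proper Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla, Dutta, Deb and Kesarwani proved that approximate Geoffrion proper solutions with a preset trade-off bound $M$ converge to exact ones as the tolerance $\tau$ vanishes. They left the rate open. We estimate the distance to the exact solutions with a bound $N\ge m-1$, where $m$ is the number of criteria, and show that it is governed by $R=(N+1)/(M+1)$. If $R>m-1$, then every problem with a closed image satisfies an error bound in the criteria space that is linear in $\tau$. The threshold and the constant are optimal. For locally Lipschitz criteria on a compact set, the threshold for a linear rate drops to $k$ if the sets of Karush–Kuhn–Tucker weights have dimension at most $k-1$. For smooth strongly convex problems of this kind with interior solutions, and for $M>m-k$, the worst-case rate is $\tau$ if $R>k$, is $\sqrt\tau$ if $R=k$, and is arbitrarily slow if $1\le R<k$. In particular, for each $m\ge3$, one smooth strongly convex problem can converge in the Hausdorff distance more slowly than a prescribed rate for all $M>1$ at once.

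**Keywords:** Geoffrion proper optimality; approximate solutions; error bounds; Hausdorff distance

**AMS Subject Classification:** 90C29; 90C31; 90C26

## 1. Introduction

Let $m\ge2$, let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, and let $X\subseteq\mathbb R^n$ be nonempty. We study the problem $(f,X)$ given by

$$\min f(x):=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X,$$

and write $I:=\{1,\dots,m\}$.

Geoffrion [1] singled out the Pareto optimal points whose trade-offs are bounded, and Liu [2] studied an approximate version. Shukla, Dutta, Deb and Kesarwani [3] proposed to fix the bound in advance.

**Definition 1.1** ([3]). *Let $M>0$ and $\epsilon\in\mathbb R^m_+$. A point $x_0\in X$ is a Geoffrion $(M,\epsilon)$-proper solution if, whenever $x\in X$ and $f_i(x)<f_i(x_0)-\epsilon_i$, some $j\in I$ satisfies $f_j(x)>f_j(x_0)-\epsilon_j$ and*

$$\frac{f_i(x_0)-f_i(x)-\epsilon_i}{f_j(x)-f_j(x_0)+\epsilon_j}\le M.$$

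Such points are automatically $\epsilon$-Pareto optimal. They form the set $\mathcal G_{M,\epsilon}(f,X)$. We abbreviate $\mathcal G_M^\tau:=\mathcal G_{M,\tau\mathbf 1}(f,X)$, where $\mathbf 1=(1,\dots,1)$. Other tolerance vectors are covered by Remark 1.

The main result of [3] (Theorems 3.3 and 3.7 there) gives $\bigcap_{\tau>0}\mathcal G_M^\tau=\mathcal G_M^0$. For closed $X$ and continuous $f$, it also shows that limits of points of $\mathcal G_M^\tau$, as $\tau\to0^+$, lie in $\mathcal G_M^0$. An algorithm stops at a positive tolerance, so one would like to know how far its output is from an exact solution. Rates and Hausdorff distance estimates are listed as future work in [3, Section 4].

Kesarwani et al. [4] later gave scalarization, saddle point and Karush–Kuhn–Tucker (KKT) conditions for these solutions. For approximate proper solutions defined through dilating cones and approximation sets, limit theorems were obtained by Gutiérrez et al. [5], and Ekeland-type principles by Hai et al. [6]. Ondes and Hunter [7] proved a square-root Hausdorff estimate for discretizations of bicriteria convex quadratic problems. We know of no published rate for the sets in Definition 1.1. One difficulty is that, for $m\ge3$, the underlying domination relation is not transitive.

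We allow the exact solution to have its own trade-off bound $N$.

**Definition 1.2.** *For $M,N>0$, the errors in the criteria space and in the decision space are*

$$E(\tau):=\sup_{x\in\mathcal G_M^\tau}\ \inf_{x'\in\mathcal G_N^0}\|f(x)-f(x')\|_\infty,\qquad D(\tau):=\sup_{x\in\mathcal G_M^\tau}\ \inf_{x'\in\mathcal G_N^0}\|x-x'\|,$$

*where $\|\cdot\|$ is the Euclidean norm, $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The relaxation factor is*

$$R:=\frac{N+1}{M+1}.$$

For $R=1$, the errors are the Hausdorff distances between the approximate and the exact solution sets. For an integer $1\le k\le m-1$ with $R>k$, put

$$C_k:=\frac{(M+1)\max\{k,\,N+1-k\}}{N+1-k(M+1)}.$$

We prove the following results. The upper bounds assume $N\ge m-1$, since otherwise even a finite problem may have no exact solution.

1. If $R>m-1$ and $f(X)$ is closed, then $E(\tau)\le C_{m-1}\tau$ for all $\tau$. Neither the threshold nor the constant can be lowered (Theorem 3.1).
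2. Suppose that $X$ is compact, $f$ is locally Lipschitz, and the KKT weights at each point of $\mathcal G_M^0$ form a set of dimension at most $k-1$. Then $R>k$ already gives $E(\tau)\le(C_k+o(1))\tau$ (Theorem 3.2).
3. If the problem in item 2 is also smooth and strongly convex with interior solutions, then $R=k$ gives errors $O(\sqrt\tau)$ (Theorem 3.3).
4. For $M>m-k$, the order in item 3 is attained. For $1\le R<k$, convergence in the same class can be arbitrarily slow (Theorem 3.4).

Section 2 contains characterizations and two geometric lemmas. The rates and their optimality are established in Section 3, and Section 4 discusses their scope.

## 2. Characterization and auxiliary results

Throughout, $k\in\{1,\dots,m-1\}$ and

$$a:=\frac1{M+1},\qquad b:=\frac1{N+1},\qquad\text{so that } R=\frac ab.$$

Let $\Delta$ be the unit simplex in $\mathbb R^m$, and let $e_i$ denote the unit vectors. For $d\in\mathbb R^m$ and $0<c<1$, define

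$$\psi_c(d):=c\min_i d_i+(1-c)\max_i d_i.$$

This function is nonincreasing in $c$. As a function of $d$, it is componentwise nondecreasing, positively homogeneous and 1-Lipschitz for $\|\cdot\|_\infty$. Moreover, $\psi_c(d+t\mathbf 1)=\psi_c(d)+t$.

The first proposition rewrites the inequality systems of [3, Proposition 2.2].

**Proposition 2.1.** *A point $x_0\in X$ lies in $\mathcal G_{M,\epsilon}(f,X)$ if and only if $\psi_a(f(x)-f(x_0)+\epsilon)\ge0$ for all $x\in X$. In particular,*

$$x_0\in\mathcal G_M^\tau\iff\psi_a(f(x)-f(x_0))\ge-\tau\quad\forall x\in X.\tag{1}$$

*Proof.* Put $d=f(x)-f(x_0)+\epsilon$. If $\min_i d_i\ge0$, then both conditions hold at $x$. Otherwise the strongest requirement in Definition 1.1 comes from a smallest component of $d$. It reads $-\min_i d_i\le M\max_j d_j$, which is $\psi_a(d)\ge0$. □

*Remark 1.* Monotonicity gives

$$\mathcal G_M^{\tau\min_i\epsilon_i}\subseteq\mathcal G_{M,\tau\epsilon}(f,X)\subseteq\mathcal G_M^{\tau\max_i\epsilon_i}.$$

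Hence our rates carry over, after rescaling $\tau$, to every $\epsilon$ with positive components. If $X$ is compact and $f$ is continuous, then by (1) the sets $\mathcal G_M^\tau$ are compact and decrease to $\mathcal G_M^0$. Every open set containing $\mathcal G_M^0$ then contains $\mathcal G_M^\tau$ for small $\tau$.

The next characterization uses the separation argument of Geoffrion [1]; see also [4].

**Proposition 2.2.** *Let $S$ be a nonempty convex set, and let $g:S\to\mathbb R^m$ have convex components. The following statements are equivalent:*

- *(i) $\psi_a(g(v))\ge-\tau$ for all $v\in S$.*
- *(ii) For each $i\in I$ there is $\lambda^i\in\Delta$ such that $\lambda_i^i\ge a$ and $\langle\lambda^i,g(v)\rangle\ge-\tau$ for all $v\in S$.*

*Proof.* *(i) ⇒ (ii).* Fix $i$. The convex functions $h_j=ag_i+(1-a)g_j+\tau$, $j\in I$, are nowhere all negative. By the theorem of the alternative [8], there is $\nu\in\Delta$ with $\sum_j\nu_jh_j\ge0$ on $S$. Take $\lambda^i=ae_i+(1-a)\nu$.

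*(ii) ⇒ (i).* If $g_i(v)$ is a smallest component of $g(v)$, then $\psi_a(g(v))\ge\langle\lambda^i,g(v)\rangle$. □

Now let $N\ge m-1$, that is, $mb\le1$. Define

$$p_b(d):=b\sum_i d_i+(1-mb)\max_i d_i=\max_j d_j-b\sum_i\Big(\max_j d_j-d_i\Big).$$

This is an augmented Tchebycheff function, a classical tool for producing points with bounded trade-offs [9, 10]. The first expression shows that $p_b$ is sublinear and strictly increasing in each component. The sum in the second expression lies between $\max_i d_i-\min_i d_i$ and $m-1$ times this number. Therefore

$$\psi_{(m-1)b}(d)\le p_b(d)\le\psi_b(d).\tag{2}$$

Together with sublinearity, this gives

$$\psi_b(z'-z)\ge p_b(z'-y)-p_b(z-y)\qquad\forall y,z,z'\in\mathbb R^m.\tag{3}$$

**Lemma 2.3.** *Let $0<c<a$, $\tau\ge0$ and $\psi_a(d)\ge-\tau$. Assume one of the following:*

- *(i) $\psi_c(d)\le0$.*
- *(ii) $c=kb$, $p_b(d)\le0$, and $\langle\lambda,d\rangle\ge-\tau$ for some $\lambda\in\Delta$ whose components are all at least $a/k$.*

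*Then*

$$\|d\|_\infty\le\frac{\max\{c,1-c\}}{a-c}\,\tau.$$

*For $c=kb$, the right-hand side equals $C_k\tau$.*

*Proof.* Let $h=\max_i d_i$. In case (i), we have $(a-c)h=a\psi_c(d)-c\psi_a(d)\le c\tau$. In case (ii),

$$h\le b\sum_i(h-d_i)\le\frac ca\sum_i\lambda_i(h-d_i)\le\frac ca(h+\tau).$$

Thus $h\le c\tau/(a-c)$ in both cases. From $\psi_a(d)\ge-\tau$ we then obtain

$$-\min_i d_i\le\frac{\tau+(1-a)h}{a}\le\frac{1-c}{a-c}\,\tau.$$

The last assertion follows by substituting the values of $a$ and $b$. □

Proposition 2.2 supplies a separate weight for each criterion. The next lemma merges these weights at a cost that depends only on the dimension they span. Its proof is the classical derivation of the Minkowski–Radon inequality from Helly's theorem; see [11].

**Lemma 2.4.** *Let $\eta\ge0$, and let $v^1,\dots,v^m\in\mathbb R^m$ lie in an affine space of dimension at most $k-1$. Suppose that $v_j^i\ge-\eta$ and $v_i^i\ge a-\eta$ for all $i,j$. Then some convex combination $v$ of these vectors satisfies $v_j\ge a/k-\eta$ for all $j$.*

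*Proof.* Let $K_j$ be the set of convex combinations $v$ with $v_j\ge a/k-\eta$. If $J\subseteq I$ and $1\le|J|\le k$, then the mean of the vectors $v^j$, $j\in J$, belongs to $\bigcap_{j\in J}K_j$. Helly's theorem in dimension at most $k-1$ gives $\bigcap_{j\in I}K_j\ne\emptyset$. □

## 3. Convergence properties

This section addresses two questions.

*Q1. How large must $R$ be for the error to be of the order of the tolerance?*

*Q2. Which rates remain for smaller $R$, and in particular for the Hausdorff distance, where $R=1$?*

We first answer *Q1* for bounds that are uniform over all problems. As in Ekeland's principle [12], the exact solution is found by minimizing an auxiliary function centred at the approximate one.

**Theorem 3.1.** *Let $M,N,\tau>0$.*

*I. Suppose that $N\ge m-1$ and $R>m-1$. If $f(X)$ or $f(X)+\mathbb R^m_+$ is closed, then*

$$E(\tau)\le C_{m-1}\tau.$$

*II. The supremum of $E(\tau)$ over all problems with $m$ criteria and finite $X$ equals $C_{m-1}\tau$ if $N\ge m-1$ and $R>m-1$. In every other case it is infinite.*

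*Proof.* Part I. Let $y\in f(\mathcal G_M^\tau)$, and let $P$ be a closed set among the two in the statement. By (1) and monotonicity, $\psi_a(z-y)\ge-\tau$ for all $z\in P$.

Apply (2) and Lemma 2.3(i) with $c=(m-1)b<a$. They show that the closed set $\{z\in P:p_b(z-y)\le0\}$, which contains $y$, lies within distance $C_{m-1}\tau$ of $y$. Hence $p_b(\cdot-y)$ attains its minimum over $P$ at a point $z$ of this set. Since $p_b$ is strictly increasing, $z\in f(X)$. By (3), $\psi_b(z'-z)\ge0$ for all $z'\in f(X)$. Thus $z\in f(\mathcal G_N^0)$.

Part II. We take $f$ to be the identity on a finite subset of $\mathbb R^m$. For $0<\beta<b$, the vectors $s^i:=\beta\mathbf 1-e_i$ satisfy $\psi_b(s^i)=\beta-b<0$. Consequently,

$$x\in X,\quad x+\delta s^i\in X,\quad\delta>0\quad\Longrightarrow\quad x\notin\mathcal G_N^0.\tag{4}$$

If $N<m-1$, choose $\beta=1/m$, so that $\sum_i s^i=0$. Let $X$ consist of the points $\delta(s^1+\dots+s^l)$, $1\le l\le m$. Then $\mathcal G_N^0=\emptyset$ by (4), whereas $\mathcal G_M^\tau=X$ for small $\delta$. So $E(\tau)=\infty$.

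If $N\ge m-1$, choose $\beta$ with $c':=(m-1)\beta<\min\{a,(m-1)b\}$. The vector

$$d:=s^1+\dots+s^{m-1}=(c'-1,\dots,c'-1,c')$$

satisfies $\psi_a(d)=c'-a$. Fix $0<T<\tau/(a-c')$ and $L\in\mathbb N$. Starting at $0$, take the steps $(T/L)s^1,\dots,(T/L)s^{m-1}$, and perform this block $L$ times in all. Let $X$ be the set of visited points, including $0$.

Each point of $X$ is within $mT/L$ of the segment $[0,Td]$. On this segment, $\psi_a\ge-T(a-c')>-\tau$. Hence $0\in\mathcal G_M^\tau$ for large $L$. By (4), $\mathcal G_N^0\subseteq\{Td\}$, and so

$$E(\tau)\ge T\max\{c',1-c'\}.$$

Let $T\uparrow\tau/(a-c')$ and then $c'\uparrow\min\{a,(m-1)b\}$. The lower bound tends to $C_{m-1}\tau$ if $(m-1)b<a$, and to infinity otherwise. □

For an individual problem, the factor $m-1$ can be much larger than necessary. To describe a better factor, let $f$ be locally Lipschitz and $X$ closed. We use two standard objects from [13, Sections 2.1 and 2.4]. The Clarke derivative

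$$f_i^\circ(x;v):=\limsup_{x'\to x,\ t\downarrow0}\frac{f_i(x'+tv)-f_i(x')}{t}$$

is finite and sublinear in $v$. The Clarke tangent cone $T_X(x)$ is a convex cone. It consists of those $v$ such that, for all $x^l\to x$ in $X$ and $t_l\downarrow0$, there are $v^l\to v$ with $x^l+t_lv^l\in X$.

Write $f^\circ=(f_1^\circ,\dots,f_m^\circ)$. The set of *KKT weights* at $x$ is

$$\Lambda(x):=\{\lambda\in\Delta:\langle\lambda,f^\circ(x;v)\rangle\ge0\ \ \forall v\in T_X(x)\}.$$

For a convex problem, $\lambda\in\Lambda(x)$ means that $x$ minimizes $\langle\lambda,f\rangle$ over $X$. We consider the condition

$$\dim\Lambda(x)\le k-1\qquad\forall x\in\mathcal G_M^0.\tag{$A_k$}$$

**Theorem 3.2.** *Let $X$ be compact, let $f$ be locally Lipschitz, and assume $(A_k)$. If $N\ge m-1$ and $R>k$, then*

$$\limsup_{\tau\to0^+}\frac{E(\tau)}{\tau}\le C_k.$$

*Proof.* Fix $K>C_k$. We first show that there is $r>0$ such that, for all $\tau>0$, $y\in f(\mathcal G_M^\tau)$ and $z\in f(X)$,

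$$\|z-y\|_\infty\le r,\quad p_b(z-y)\le0\quad\Longrightarrow\quad\|z-y\|_\infty\le K\tau.\tag{5}$$

Suppose that no such $r$ exists. Then there are $\tau_l>0$, $y^l\in f(\mathcal G_M^{\tau_l})$ and $x^l\in X$ with

$$p_b(f(x^l)-y^l)\le0,\qquad K\tau_l<t_l:=\|f(x^l)-y^l\|_\infty\downarrow0.$$

After passing to a subsequence, $x^l\to\bar x\in X$ and $d^l:=(f(x^l)-y^l)/t_l\to d$. Here $\|d\|_\infty=1$ and $p_b(d)\le0$. Since $y^l\to f(\bar x)$ and $\tau_l\to0$, passing to the limit in (1) gives $\bar x\in\mathcal G_M^0$.

Let $v\in T_X(\bar x)$, and choose $v^l\to v$ with $x^l+t_lv^l\in X$. By (1),

$$\psi_a\left(d^l+\frac{f(x^l+t_lv^l)-f(x^l)}{t_l}\right)\ge-\frac{\tau_l}{t_l}>-\frac1K.$$

Because $f$ is locally Lipschitz, the $i$-th difference quotient has upper limit at most $f_i^\circ(\bar x;v)$. Monotonicity and continuity of $\psi_a$ yield

$$\psi_a\big(d+f^\circ(\bar x;v)\big)\ge-1/K\qquad\forall v\in T_X(\bar x).$$

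In particular, $\psi_a(d)\ge-1/K$. Proposition 2.2 provides $\lambda^i\in\Delta$ with $\lambda_i^i\ge a$ and

$$\langle\lambda^i,d\rangle+\langle\lambda^i,f^\circ(\bar x;v)\rangle\ge-1/K\qquad\forall v\in T_X(\bar x).$$

Taking $v=0$ gives $\langle\lambda^i,d\rangle\ge-1/K$. Replacing $v$ by large multiples of $v$ gives $\lambda^i\in\Lambda(\bar x)$.

By $(A_k)$, Lemma 2.4 applies with $\eta=0$. It produces $\lambda\in\Delta$ with all components at least $a/k$ and with $\langle\lambda,d\rangle\ge-1/K$. Lemma 2.3(ii) now gives $1=\|d\|_\infty\le C_k/K<1$. This contradiction proves (5).

Next, let $\tau$ be so small that

$$K\tau+\frac{(K+1)\tau}{a-b}\le r.$$

Given $y\in f(\mathcal G_M^\tau)$, let $z$ minimize $p_b(\cdot-y)$ over the compact set $\{z'\in f(X):\|z'-y\|_\infty\le r\}$. This set contains $y$, so (5) gives $\|z-y\|_\infty\le K\tau$.

Suppose that $\psi_b(z'-z)<0$ for some $z'\in f(X)$. By (1) and the Lipschitz property, $\psi_a(z'-z)\ge-(K+1)\tau$. Lemma 2.3(i) with $c=b$ gives

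$$\|z'-z\|_\infty\le\frac{(K+1)\tau}{a-b},$$

and hence $\|z'-y\|_\infty\le r$. But (3) gives $p_b(z'-y)<p_b(z-y)$, contrary to the choice of $z$. Therefore $z\in f(\mathcal G_N^0)$, and $E(\tau)\le K\tau$. □

*Remark 2.* Let $X$ be compact, $f$ locally Lipschitz and $M\ge m-1$. If the KKT weight is unique at each point of $\mathcal G_M^0$, then Theorem 3.2 gives a linear rate for every $N>M$. No convexity or second-order condition is involved.

We turn to *Q2* and begin with the borderline case $R=k$. Recall that $f_i$ is $\mu$-strongly convex if $f_i-\frac\mu2\|\cdot\|^2$ is convex. We call $(f,X)$ *regular* (for the bound $M$) if $X$ is compact and convex, the criteria are strongly convex with locally Lipschitz gradients, and $\mathcal G_M^0\subseteq\operatorname{int}X$.

**Theorem 3.3.** *Let $N\ge m-1$.*

*I. If $R\ge m-1$, $X$ is closed and convex, and the criteria are $\mu$-strongly convex, then $D(\tau)\le\sqrt{2\tau/\mu}$ for all $\tau>0$.*

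*II. If $R\ge k$ and $(f,X)$ is regular and satisfies $(A_k)$, then $D(\tau)$ and $E(\tau)$ are $O(\sqrt\tau)$ as $\tau\to0^+$.*

*Proof.* Part I. Let $x_0\in\mathcal G_M^\tau$ and put $h(x)=p_b(f(x)-f(x_0))$. As a maximum of $\mu$-strongly convex functions, $h$ is $\mu$-strongly convex. Its minimizer $\bar x$ over $X$ lies in $\mathcal G_N^0$ by (3). Since $(m-1)b\le a$, relations (1) and (2) give $h(\bar x)\ge-\tau$. Therefore

$$\tfrac\mu2\|x_0-\bar x\|^2\le h(x_0)-h(\bar x)\le\tau.$$

Part II. By Remark 1 we may assume $\mathcal G_M^0\ne\emptyset$. Let $J(x)$ be the $m\times n$ Jacobian of $f$. For $x\in\mathcal G_M^0$ we have $\Lambda(x)=\Delta\cap\ker J(x)^\top$. This set contains a vector with positive components, namely the mean of the weights from Proposition 2.2. Hence

$$\dim\ker J(x)^\top=\dim\Lambda(x)+1\le k.$$

By compactness and Remark 1, there are $r,\sigma>0$ with the following properties for all small $\tau$ and all $x\in\mathcal G_M^\tau$. The closed ball of radius $r$ about $x$ lies in $X$, and the $m-k$ largest eigenvalues of $J(x)J(x)^\top$ are at least $\sigma^2$. Let $L$ be a Lipschitz constant of the gradients on $X$, chosen so large that $\|\nabla f_i\|\le Lr$ on $X$.

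Fix such a point $x$ and write $J=J(x)$. The constants implied below do not depend on $x$ or $\tau$. By Proposition 2.2, there are $\lambda^i\in\Delta$ with $\lambda_i^i\ge a$ such that $x$ minimizes $\langle\lambda^i,f\rangle$ over $X$ up to $\tau$. The step from $x$ to $x-J^\top\lambda^i/L\in X$ lowers this function by at least $\|J^\top\lambda^i\|^2/(2L)$. Thus

$$\|J^\top\lambda^i\|\le\sqrt{2L\tau}.\tag{6}$$

Let $V\subseteq\mathbb R^m$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $JJ^\top$. By (6), each $\lambda^i$ is within $\sqrt{2L\tau}/\sigma$ of $V$. Project $\lambda^i$ onto $V$ and divide by the sum of the components, which is $1+O(\sqrt\tau)$. We obtain vectors $v^i$ in the $(k-1)$-dimensional affine space $\{v\in V:\sum_jv_j=1\}$, with

$$\|v^i-\lambda^i\|_\infty\le\eta,\qquad\eta=O(\sqrt\tau).$$

Apply Lemma 2.4 to the $v^i$, and let $\lambda\in\Delta$ be the convex combination of the $\lambda^i$ with the same coefficients. Then $\lambda_j\ge a/k-2\eta\ge b-2\eta$ for all $j$.

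Since $mb\le1$, we can raise to $b$ the components of $\lambda$ that are below $b$, and remove the same total from the others while keeping them at least $b$. This yields $\lambda'\in\Delta$ with $\lambda'_j\ge b$ for all $j$ and $\|\lambda'-\lambda\|_1\le4m\eta$. By (6), $\|J^\top\lambda'\|=O(\sqrt\tau)$.

The minimizer $\bar x$ of $\langle\lambda',f\rangle$ over $X$ lies in $\mathcal G_N^0$, by Proposition 2.2 with $b$ in place of $a$. If $\mu$ is a common modulus of strong convexity, then

$$0\ge\langle\lambda',f(\bar x)-f(x)\rangle\ge-\|J^\top\lambda'\|\,\|\bar x-x\|+\tfrac\mu2\|\bar x-x\|^2.$$

Hence $D(\tau)=O(\sqrt\tau)$. The estimate for $E$ follows because $f$ is Lipschitz on $X$. □

The proof shows that, for regular problems, $(A_k)$ means $\operatorname{rank}J\ge m-k$ on $\mathcal G_M^0$. The rank condition with $k=1$ is familiar from the study of Pareto sets of strongly convex problems [14].

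In the next example, $k$ of the criteria agree except for a perturbation that we can prescribe. This family will show that the threshold $k$ is exact.

**Example 3.1.** Put $q=m-k+1$. Let $\rho:\mathbb R\to[0,\infty)$ be a $C^\infty$ function with $\rho,|\rho'|,|\rho''|\le1/4$. For $x=(u,w)\in\mathbb R^q\times\mathbb R^k$, define

$$\begin{aligned}
f_i(x)&=\|u-e_1\|^2+\|w\|^2-2\rho(u_1)\tanh w_i,&&1\le i\le k,\\
f_{k+j-1}(x)&=\|u-e_j\|^2+\|w\|^2,&&2\le j\le q,
\end{aligned}$$

and let $X=[-2,2]^{m+1}$. The Hessian of $2\rho(u_1)\tanh w_i$ has one nonzero $2\times2$ block, whose entries have modulus at most $1/2$. So all criteria are 1-strongly convex.

For $\lambda\in\Delta$, the minimizer of $\langle\lambda,f\rangle$ over $\mathbb R^{m+1}$ is characterized by

$$\begin{cases}
u_1=\sum_{i\le k}\lambda_i\big(1+\rho'(u_1)\tanh w_i\big),\\
u_j=\lambda_{k+j-1},&2\le j\le q,\\
w_i\cosh^2w_i=\lambda_i\rho(u_1),&1\le i\le k.
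\end{cases}\tag{7}$$

Its coordinates lie in $[0,5/4]$. Hence (7) describes $\Lambda(x)$ for every $x\in X$, and by Proposition 2.2 the problem is regular for every $M$. The second line of (7) fixes $m-k$ of the weights, so $(A_k)$ holds.

If $\rho(u_1)>0$, then (7) determines $\lambda$ uniquely. If in addition $x\in\mathcal G_N^0$, then the weights from Proposition 2.2 coincide, so all their components are at least $b$. Therefore

$$x\in\mathcal G_N^0\quad\Longrightarrow\quad\rho(u_1)=0\ \text{ or }\ u_1\ge kb\big(1-|\rho'(u_1)|\big).\tag{8}$$

For $0\le t\le1/q$, let

$$u^t=\Big(t,\frac{1-t}{q-1},\dots,\frac{1-t}{q-1}\Big),\qquad x^t=(u^t,0).$$

For $i\le k$, let $\lambda^{i,t}\in\Delta$ put weight $t$ on $f_i$ and weight $(1-t)/(q-1)\ge1/q$ on each of $f_{k+1},\dots,f_m$. Then, for every $x$,

$$\begin{aligned}
\langle\lambda^{i,t},f(x)-f(x^t)\rangle&=\|u-u^t\|^2+\|w\|^2-2t\rho(u_1)\tanh w_i\\
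&\ge(u_1-t)^2-\rho(u_1)^2\ \ge\ -2\rho(t)^2.
\end{aligned}\tag{9}$$

Here we used $|\tanh w_i|\le|w_i|$ and $\rho(u_1)\le\rho(t)+|u_1-t|/4$. Proposition 2.2 now gives

$$a\le t\le1/q,\quad2\rho(t)^2\le\tau\quad\Longrightarrow\quad x^t\in\mathcal G_M^\tau.\tag{10}$$

Note that $a<1/q$ is equivalent to $M>m-k$.

**Theorem 3.4.**

*I. Let $M>m-k$ and $R=k$. There is a regular $C^\infty$ problem satisfying $(A_k)$ such that $E(\tau)\ge\sqrt{\tau/2}$ for all small $\tau$.*

*II. Let $1\le\kappa<k$, and let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(\tau)\to0$ as $\tau\to0^+$. There is one $C^\infty$ problem, regular and satisfying $(A_k)$ for every $M$, with the following property. For all $M>m-k$ and all $N$ with $1\le R\le\kappa$, the set $\mathcal G_M^0$ is nonempty and*

$$\lim_{\tau\to0^+}\frac{D(\tau)}{\omega(\tau)}=\lim_{\tau\to0^+}\frac{E(\tau)}{\omega(\tau)}=\infty.$$

*Proof.* Both problems come from Example 3.1.

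Part I. Take $\rho(t)=\frac1{16}\tanh^2(t-a)$. This function obeys the required bounds, vanishes only at $a$, and satisfies $|\rho'(t)|\le|t-a|$.

Let $x\in\mathcal G_N^0$. Since $kb=a$, relation (8) gives $a-u_1\le a|u_1-a|$, and hence $u_1\ge a$. By (7), we also have $w_1\ge0$ and $\sum_ju_j\le1+|\rho'(u_1)|$. For the linear functional $\ell(y)=\frac12\sum_{i>k}(y_i-y_1)$, it follows that

$$\ell(f(x))=qu_1-\sum_ju_j+(q-1)\rho(u_1)\tanh w_1\ge qu_1-1-(u_1-a)\ge qa-1.$$

Let $0<\tau\le2a^2$ and $t=a-\sqrt{\tau/2}$. We have $\ell(f(x^t))=qt-1$ and $|\ell(y)|\le q\|y\|_\infty$. Thus $f(x^t)$ is at distance at least $a-t=\sqrt{\tau/2}$ from $f(\mathcal G_N^0)$.

It remains to check that $x^t\in\mathcal G_M^\tau$. By (9), the point $x^a$ minimizes each $\langle\lambda^{i,a},f\rangle$, and

$$\langle\lambda^{i,a},f(x^t)-f(x^a)\rangle=\|u^t-u^a\|^2\le2(a-t)^2=\tau.$$

Proposition 2.2 completes this part.

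Part II. Fix $\theta\in(\kappa/k,1)$. Put $t_j=\theta^j/q$ for $j\ge0$, and let $Z=\{0\}\cup\{t_j:j\ge0\}$. Choose a strictly decreasing sequence $\tau_l\to0$, $l\ge1$, such that $\omega(\tau)\le8^{-l}$ whenever $\tau\le\tau_l$.

We construct $\rho$ with zero set $Z$ such that

$$\operatorname{dist}(t,Z)\le2^{-l}\quad\Longrightarrow\quad2\rho(t)^2\le\tau_{l+1}.\tag{11}$$

Take $C^\infty$ functions $\varphi_s:\mathbb R\to[0,1]$, $s\ge1$, with compact supports in $\mathbb R\setminus Z$, such that the sets $\{\varphi_s>0\}$ cover $\mathbb R\setminus Z$. The support of $\varphi_s$ meets $\{\operatorname{dist}(\cdot,Z)\le2^{-l}\}$ for only finitely many $l$. Choose $\gamma_s>0$ such that $\gamma_s\le2^{-s}\sqrt{\tau_{l+1}/2}$ for these $l$, and such that the derivatives of $\gamma_s\varphi_s$ of orders $0,\dots,s+2$ are bounded by $2^{-s}/4$. Then $\rho=\sum_s\gamma_s\varphi_s$ has all the required properties. It does not depend on $M$ or $N$.

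Now let $M>m-k$ and $1\le R\le\kappa$. Since $a<t_0$, there is $j$ with $t_{j+1}\le a<t_j$. By (10), $x^{t_j}\in\mathcal G_M^0$. Moreover,

$$t_j\le a/\theta<ka/\kappa\le kb.$$

The point $t_j$ is an isolated zero of $\rho\ge0$, so $\rho'(t_j)=0$. By (8) and continuity, there is $r\in(0,t_j-a)$ such that no point of $\mathcal G_N^0$ satisfies $0<|u_1-t_j|<r$.

Let $2^{-l}\le r/2$ and $\tau_{l+1}\le\tau\le\tau_l$, and put $t=t_j-2^{-l}$. By (10) and (11), $x^t\in\mathcal G_M^\tau$. Every $x\in\mathcal G_N^0$ satisfies $\|x^t-x\|\ge2^{-l}$. Such an $x$ also minimizes a 1-strongly convex function $\langle\lambda,f\rangle$ with $\lambda\in\Delta$. Hence

$$\|f(x^t)-f(x)\|_\infty\ge\langle\lambda,f(x^t)-f(x)\rangle\ge\tfrac12\,4^{-l}.$$

Both $D(\tau)$ and $E(\tau)$ are therefore at least $2^{l-1}\omega(\tau)$, and $l\to\infty$ as $\tau\to0^+$. □

*Remark 3.* For $M>m-k$, the linear order in Theorem 3.2 is also attained by a regular problem. Take $\rho=0$ and $x=(u^{1/q},w)$ with $\|w\|^2=\tau\le1$. Then $f(x)=f(x^{1/q})+\tau\mathbf 1$, so $x\in\mathcal G_M^\tau$. Every vector at distance less than $\tau$ from $f(x)$ is strictly dominated by $f(x^{1/q})$. Hence $E(\tau)\ge\tau$.

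The case $N=M$ concerns the Hausdorff distance asked about in [3].

**Corollary 3.5.** *Let $H(\tau)$ be the Hausdorff distance between $\mathcal G_M^\tau$ and $\mathcal G_M^0$.*

1. *If $m=2$, $M\ge1$, $X$ is closed and convex, and the criteria are $\mu$-strongly convex, then $H(\tau)\le\sqrt{2\tau/\mu}$.*
2. *If $M\ge m-1$ and the problem is regular with a unique KKT weight at each point of $\mathcal G_M^0$, then $H(\tau)=O(\sqrt\tau)$.*
3. *For every $m\ge3$ and every positive $\omega$ tending to $0$ at $0$, there is a problem with $m$ strongly convex $C^\infty$ criteria on a cube such that $\mathcal G_M^0\ne\emptyset$ and $H(\tau)/\omega(\tau)\to\infty$ for every $M>1$. The same holds in the criteria space.*

*Proof.* The first two statements are Theorem 3.3 with $R=k=1$. The third is Part II of Theorem 3.4 with $k=m-1$ and $\kappa=1$. □

Table 1 collects the answers to *Q1* and *Q2* for regular problems.

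**Table 1.** Worst-case behaviour of $E(\tau)$ for regular problems satisfying $(A_k)$, with $M>m-k$.

| Relaxation factor | $1\le R<k$ | $R=k$ | $R>k$ |
|---|---|---|---|
| Rate | arbitrarily slow | $\sqrt\tau$ | $\tau$ |
| Upper bound | Remark 1 (convergence only) | Theorem 3.3 | Theorem 3.2 |
| Lower bound | Theorem 3.4, Part II | Theorem 3.4, Part I | Remark 3 |

## 4. Concluding remarks

The quantitative form of the convergence theorem of [3] has three consequences.

(1) For problems with a closed image, a tolerance can be converted into a certificate that needs no knowledge of the problem. For example, let $m=3$ and $M=4$. The criteria vector of each point of $\mathcal G_4^\tau$ is then within $9\tau$ of that of an exact solution with trade-offs at most $19$.

(2) With three or more criteria, smoothness and strong convexity guarantee no rate if the same bound $M>1$ is kept. A different choice of $M>1$ does not help, since one problem can be slow for all such bounds.

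(3) For locally Lipschitz problems on compact sets, the relaxation needed for a linear rate is controlled by the dimension of the set of KKT weights.

Two points remain open. We proved optimality of the constant only for the uniform bound in Theorem 3.1, and not for the asymptotic bound in Theorem 3.2. Also, for $k<m-1$, the estimate at $R=k$ assumes interior solutions, and we do not know which constraint qualifications extend it to boundary solutions.

## References

[1] Geoffrion AM. Proper efficiency and the theory of vector maximization. J Math Anal Appl. 1968;22:618–630.

[2] Liu JC. ε-properly efficient solutions to nondifferentiable multiobjective programming problems. Appl Math Lett. 1999;12(6):109–113.

[3] Shukla PK, Dutta J, Deb K, Kesarwani P. On a practical notion of Geoffrion proper optimality in multicriteria optimization. Optimization. 2020;69:1513–1539. Statement numbers refer to the preprint, Optimization Online 2016/08/5584.

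[4] Kesarwani P, Shukla PK, Dutta J, Deb K. Approximations for Pareto and proper Pareto solutions and their KKT conditions. arXiv:1909.00714; 2019.

[5] Gutiérrez C, Huerga L, Novo V, Sama M. Limit behavior of approximate proper solutions in vector optimization. SIAM J Optim. 2019;29:2677–2696.

[6] Hai LP, Huerga L, Khanh PQ, Novo V. Variants of the Ekeland variational principle for approximate proper solutions of vector equilibrium problems. J Global Optim. 2019;74:361–382.

[7] Ondes BE, Hunter SR. An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization. Optim Lett. 2023;17:45–74.

[8] Fan K, Glicksberg I, Hoffman AJ. Systems of inequalities involving convex functions. Proc Amer Math Soc. 1957;8:617–622.

[9] Steuer RE, Choo EU. An interactive weighted Tchebycheff procedure for multiple objective programming. Math Program. 1983;26:326–344.

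[10] Kaliszewski I. Quantitative Pareto analysis by cone separation technique. Kluwer, Boston; 1994.

[11] Danzer L, Grünbaum B, Klee V. Helly's theorem and its relatives. In: Convexity. Proc Sympos Pure Math, Vol. 7. American Mathematical Society, Providence; 1963. p. 101–180.

[12] Ekeland I. On the variational principle. J Math Anal Appl. 1974;47:324–353.

[13] Clarke FH. Optimization and nonsmooth analysis. Wiley, New York; 1983.

[14] Hamada N, Hayano K, Ichiki S, Kabata Y, Teramoto H. Topology of Pareto sets of strongly convex problems. SIAM J Optim. 2020;30:2659–2686.
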